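# Robust Long-Term Contracts with Irreversible Discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who knows only some of an agent's actions employs him for $T$ periods and observes only outputs and messages. She commits to a deterministic contract and evaluates it by its worst case over the ways in which his action set may respond to his conduct. Both parties are risk neutral, neither discounts, and the agent has limited liability. We compare the three notions of Liu (2022): independent, advancing, and constant technology. If the most efficient known actions are costly, the three give strictly different long-run guarantees, all above that of a linear contract. Our main result concerns advancing technology, under which discoveries are never lost. With one known action besides inactivity, of expected output $x$ and cost $c$, the optimal guarantee per period converges to $x\int_0^1(1-c/x)^{1/q}\,dq$. It is approached by combining a deferred bonus, a declining wage, and an option to retire. For general finite sets of known actions we obtain upper and lower bounds. Under constant technology the principal secures the entire known surplus up to a total loss of order $\log T$, and this order cannot be improved in general.

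## 1 Introduction

Robustness is a leading explanation for linear contracts. Carroll (2015) shows that a principal who knows only part of an agent's action set maximizes her worst-case payoff by paying a fixed share of output. Liu (2022) asks whether this conclusion survives exploration. His principal hires a sequence of one-period agents and sees the action that each takes. Successive action sets may be unrelated, expanding, or identical, and in all three cases she can use linear contracts along the optimal path.

In a lasting relationship, much of the exploring is done by the agent. A specialist can neglect his assignment in order to try a new method. The principal sees low output, but neither the experiment nor its result. If the method works, the specialist keeps it and meets later targets more cheaply. This prospect distorts his effort in a way that has no counterpart with one-period agents. What can the principal guarantee against it, and does it help her to know that discoveries are permanent?

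We study these questions with one forward-looking agent, hidden actions, and commitment to a deterministic long-term contract. There is no discounting. Nature chooses how the action set responds to the history, subject to one of Liu's three restrictions, and the agent knows nature's rule.

The main result, Theorem 1, concerns *advancing technology*, where actions can be added but never removed. Suppose that the principal knows one productive action, with expected output $x$ and cost $c\in(0,x)$. As the horizon grows, her optimal guarantee per period converges to
$$x\int_0^1\left(1-\frac cx\right)^{1/q}dq .$$
The same formula holds whenever a known action with the largest surplus also has the lowest cost per unit of output. For other known sets, the theorem gives explicit upper and lower bounds.

The contract that approaches this value works in two ways. A deferred bonus is reduced in small steps after poor performance, so that nature must tempt the agent many times before he has nothing left to lose. In addition, the wage eventually falls below the known cost, and the agent is allowed to retire. An agent who has been working cheaply still has his cheap method, so he stays on. Any large rent that nature gives him early therefore brings the principal inexpensive output later.

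Neither of the other notions gives this value. Under *independent technology*, nature can withdraw a discovery before the wage falls, and the guarantee is lower. Under *constant technology*, nature has no discovery to offer, and a credit line extracts the known surplus up to a total loss of order $\log T$ (Theorem 2). The long-run guarantees per period are as follows. The last column uses the cost ratio in Liu's numerical example.

| | One productive known action | $x=1,\ c=0.16$ |
|---|---|---|
| Best linear contract | $(\sqrt x-\sqrt c)^2$ | 0.36 |
| Independent technology | $x-c-c\log(x/c)$ | 0.55 |
| Advancing technology | $x\int_0^1(1-c/x)^{1/q}dq$ | 0.61 |
| Constant technology | $x-c$ | 0.84 |

The ranking is strict for every finite known set whose most efficient actions are costly (Corollary 1). The advancing-technology guarantee also exceeds anything attainable with Liu's one-period agents, even though his principal observes actions. In the example, she cannot guarantee more than about $0.49$ per period.

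**Related Literature.** Liu (2022) is the closest work and supplies the three notions. Kambhampati (2023) shows that randomization improves on Carroll's static contract, and Peng and Tang (2024) and Kambhampati et al. (2025) find the optimal lottery. We use their value as a benchmark.

Holmström and Milgrom (1987) derive linear long-term contracts for a known technology. Chassang (2013) approximates linear benchmark contracts under limited liability in very general dynamic environments, and Collina, Gupta, and Roth (2024) give related guarantees with several agents. We instead seek the best guarantee over all contracts. Miao and Rivera (2016) and Dumav (2021) study long-term contracts with ambiguity about the drift of output. Durandard, Vaidya, and Xu (2025) find debt-like contracts to be robustly optimal when an agent searches among unknown projects for a single prize. Here output is produced throughout the relationship, and discoveries change the cost of producing it.

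Several tools are borrowed. Reviews over blocks of periods come from Radner (1985), deferred pay as a bond from Lazear (1979), and accumulated multipliers on participation constraints from the limited-commitment literature (Marcet and Marimon, 2019). The upper bound uses an information-rent calculation as in Baron and Myerson (1982), with a distribution of the equal-revenue kind. The contract in Section 4 is a version of the credit line of DeMarzo and Sannikov (2006).

Section 2 presents the model and the benchmark of independent technology. Section 3 treats advancing technology. Section 4 treats constant technology and compares the notions, and Section 5 concludes. Proofs are in Appendix A.

## 2 Model

### 2.1 Setup

A principal (she) employs an agent (he) for $T$ periods. Output lies in a finite set $Y\subset\mathbb R_+$ that contains $0$ and has maximum $\bar y$. An *action* $a$ has an output distribution $F_a$, with mean $x(a)$, and a cost $c(a)\ge0$. Distinct actions may have the same distribution and cost.

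The principal knows a finite set $A_0$ of actions that are always available. It includes the *null action*, which produces zero at no cost. Let
$$S\equiv\max_{a\in A_0}\{x(a)-c(a)\}.$$
We assume throughout that $S>0$ and that every known action with surplus $S$ has positive cost. If such an action were free, a vanishing share of output would secure almost $S$ per period.

A *contract* consists of a finite message set $M$ and a final payment $W:(M\times Y)^T\to\mathbb R_+$. In each period the agent sends a message and takes an action, and then output is realized. The principal's payoff is $\sum_ty_t-W$, and the agent's is $W-\sum_tc(a_t)$. Both are risk neutral.

### 2.2 Environments

An *environment* has finitely many states and an initial distribution over them. Each state $\omega$ carries a finite action set $A(\omega)\supseteq A_0$, called its *technology*. Given the state, the message, and the action $a$, the output and the next state are drawn from a joint distribution whose output marginal is $F_a$. States may record the date and the history. The agent knows the environment and observes the state, while the principal does neither.

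We consider three classes of environments.

1. *Independent technology.* No restriction links the technologies of different states.
2. *Advancing technology.* $A(\omega')\supseteq A(\omega)$ whenever $\omega'$ can follow $\omega$.
3. *Constant technology.* All states have the same technology.

As in Liu (2022), nature's choice of technology can depend on the past. Since our agent anticipates this dependence, it affects his incentives.

### 2.3 Payoff Guarantees

The *guarantee* of a contract is the infimum of the principal's expected payoff over the environments in the class and the agent's optimal strategies. Write $V_T^I\le V_T^A\le V_T^C$ for the suprema of the guarantee over contracts under the three notions.

Breaking ties in the principal's favor gives the same suprema, by a familiar profit-sharing argument (see Madarász and Prat, 2017). Replace $W$ by $W+\eta(\sum_ty_t-W)$, with $\eta\in(0,1)$. The agent then maximizes his original payoff plus $\eta$ times the principal's. Each of his new optimal strategies therefore gives her at least $1-\eta$ times what any old optimal strategy gave her under $W$.

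Let $\kappa(z)$ be the right derivative of the least cost of producing expected output $z$ by mixing known actions, and let
$$g(z)\equiv\max\{1-\kappa(z),0\}$$
be the *known marginal surplus*. Integrals in $z$ run from zero to the largest known expected output. The function $g$ is a nonincreasing step function with values in $[0,1]$, and $\int g=S$. Every known action satisfies
$$c(a)\ge\int_0^{x(a)}\kappa(z)\,dz,\qquad x(a)-c(a)\le\int_0^{x(a)}g(z)\,dz.\tag{1}$$

### 2.4 Independent Technology

For $q\in(0,1]$, define
$$\psi(q)\equiv\max_{a\in A_0}\left\{x(a)-\frac{c(a)}q\right\}.$$
By Carroll (2015), the best guarantee per period from a linear contract $W=s\sum_ty_t$ is $v_L\equiv\sup_q(1-q)\psi(q)$ under constant technology. It is no larger under the other notions. Thus a linear contract secures at most the largest rectangle under the nondecreasing curve $\psi$. Long-term contracts secure the whole area.

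**Proposition 1.** $\displaystyle\lim_{T\to\infty}V_T^I/T=\int_0^1\psi(q)\,dq$.

This is the benchmark against which we measure the value of irreversibility. Its proof is a simpler version of the argument in the next section.

## 3 Advancing Technology

### 3.1 The Optimal Guarantee

For $q\in(0,1]$, define
$$\underline\phi(q)\equiv\max_{a\in A_0:\ x(a)>c(a)}x(a)\left(1-\frac{c(a)}{x(a)}\right)^{1/q},\qquad \overline\phi(q)\equiv\int g(z)^{1/q}\,dz .$$
Like $\psi$, these functions are continuous and nondecreasing, and equal $S$ at $q=1$. We extend all three to $q=0$ by continuity.

**Theorem 1.** *Under advancing technology,*
$$\liminf_{T\to\infty}\frac{V_T^A}T\ge\int_0^1\underline\phi(q)\,dq,\qquad\text{and}\qquad V_T^A\le T\int_0^1\overline\phi(q)\,dq+S\quad\text{for every }T.$$
*Suppose that a known action with expected output $x$ and cost $c$ has surplus $S$ and has the lowest cost per unit of expected output among known actions with positive expected output. Then*
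$$\lim_{T\to\infty}\frac{V_T^A}{T}=x\int_0^1\left(1-\frac cx\right)^{1/q}dq .$$

The proof has three steps. Lemma 1 constructs the contract. Lemma 2 identifies the permanent discoveries that nature uses as rewards. Lemma 3 assembles them into an adverse environment for an arbitrary contract.

### 3.2 Proof Step 1: Declining Wages and Retirement

Fix positive integers $m$ and $N$. For $k=0,\dots,m$, let
$$q_k=1-\frac k{m+1},\qquad \rho_k=\frac1{q_k}-1 .$$
For $k\ge1$, let $\phi_k=\underline\phi(q_k)$, and choose a known action $a_k$ that attains it, with expected output $x_k$ and cost $c_k$. Put $\phi_{m+1}=0$ and
$$B_k=\sum_{j=k}^mq_j(\phi_j-\phi_{j+1}).$$

Divide $T=N\ell$ periods into $N$ blocks of length $\ell$, and let $\varepsilon=N^{-2}$. The *retirement contract* starts the agent in grade 1 and applies the following rules.

1. **Reviews.** In grade $k$, he passes block $b\in\{1,\dots,N\}$ if its average output is at least the quota $x_k-b\varepsilon$.
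2. **Wages.** Suppose that he entered grade $k$ with $n$ blocks remaining. For passing the $i$th of them, he is credited $x_k-\pi_i$ per period, where
$$\pi_i=\max\left\{x_k-c_k,\ x_k(i/n)^{1/\rho_k}\right\}.$$
3. **Retirement.** At the start of any block whose wage is strictly below $c_k$, he may retire by sending a message.
4. **Failure.** If he fails a block, he forfeits all credited wages and enters the next grade. Failure in grade $m$ means dismissal without pay.
5. **Payment.** If he retires or reaches the horizon in grade $k\le m$, he receives $TB_k$ plus his credited wages.

The wage starts at the known cost and later declines to zero. Quotas also decline slightly. An agent who has passed a block can therefore pass a later block of the same grade, with high probability, by replaying his actions. If he retires instead, his past costs cannot have been much below the wage he refuses. This inference is the only use that the contract makes of advancing technology.

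**Lemma 1.** *Fix $m$ and $N$. Under advancing technology, the limit inferior as $\ell\to\infty$ of the retirement contract's guarantee per period is at least*
$$\int_0^1\underline\phi(q)\,dq-\frac{\bar y}{m+1}-\frac{m\bar y+1}N .$$

### 3.3 Proof Step 2: Permanent Discoveries as Rewards

Now fix any contract. A *public history* $h$ lists past messages and outputs. Let $U(h)\ge0$ be the agent's continuation value at $h$ when only known actions are available, that is, his maximal expected final payment less future costs.

A *continuation* at $h$ is an environment for the remaining periods together with an optimal strategy in it. Its *surplus* is expected future output less expected future costs. Nature wants continuations that raise the agent's value without creating much surplus.

**Lemma 2.** *Let $h$ have $n$ periods remaining. There is a continuous function $D_h:[0,1]\to\mathbb R_+$ with the following property. For each $p\in[0,1]$, there is a continuation at $h$ in which the technology is drawn once and never changes, the agent's expected value is $U(h)+pD_h(p)$, and the surplus is at most $D_h(p)+n\overline\phi(p)$.*

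Nature multiplies the known marginal surplus by a Pareto-distributed factor, stopping where marginal cost reaches zero. Under this distribution, $D_h(p)$ accounts for the surplus on every unit of output that remains costly. Unit $z$ becomes free with probability $g(z)^{1/p}$, which explains the form of $\overline\phi$.

### 3.4 Proof Step 3: A Sequence of Experiments

**Lemma 3.** *Let $h$ have $n$ periods remaining, and let $q\in(0,1]$. There is a continuation at $h$ with advancing technology in which the agent's value is $U(h)$ and the surplus $\Gamma$ satisfies*
$$q\Gamma\le U(h)+n\int_0^q\overline\phi(p)\,dp+qS.\tag{2}$$

In each period, nature offers an experiment. Success brings a discovery from Lemma 2, and failure brings zero output and another experiment. The parameter $q$ tracks the probability that all experiments so far have failed. Old experiments must remain available, so we give each the distribution and cost of a mixture of known actions. They are then of no further use to the agent.

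At the initial history, the principal's payoff is the surplus less the agent's value. Setting $q=1$ in (2) gives the upper bound in Theorem 1.

## 4 Constant Technology

### 4.1 The Optimal Guarantee

When the technology cannot change, the principal can sell the agent all output for a fee of $S$ per period and extend him a little credit. For $b\ge0$, define his balance by
$$Z_t=b+\sum_{s\le t}(y_s-S).$$
He *defaults* at the first date with $Z_t<0$. The *credit-line contract* pays $Z_T+2S$ if he never defaults, and zero otherwise.

**Theorem 2.** *There is a constant $C$, depending only on $A_0$ and $\bar y$, such that for all $T\ge2$,*
$$TS-C\log T\le V_T^C\le TS .$$
*For large $T$, a credit-line contract achieves the lower bound. If $A_0$ consists of the null action and one other action, and the latter produces zero with positive probability, then $V_T^C\le TS-C'\log T$ for some $C'>0$ and all large $T$.*

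The danger is an unknown cheap action under which the balance has almost no drift. Such a balance fluctuates on the scale $\sqrt T$, far beyond a logarithmic credit limit. However, if the action is better for the agent today, it is equally so in every later period. Its advantage gives him a stake in avoiding default, and he can build a buffer by taking the known action for a short time.

### 4.2 Comparing the Three Notions

Define
$$v_R\equiv\sup_{s\in(0,1)}\ \max_{a\in A_0}\ \frac{sx(a)-c(a)}{-\log(1-s)} .$$
Peng and Tang (2024, Theorem 4.1 and Lemma 4.3) prove that $v_R$ is the optimal guarantee from a random one-period contract. They also construct a technology containing $A_0$ under which no one-period contract earns more than $v_R$. In Liu's model nature can select that technology in every period. Hence $v_R$ bounds his principal's guarantee per period under all three notions.

**Corollary 1.** *For every known set satisfying the assumptions of Section 2.1,*
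$$v_L<\lim\frac{V_T^I}T<\liminf\frac{V_T^A}T\le\limsup\frac{V_T^A}T<\lim\frac{V_T^C}T=S,$$
*and $v_R<\liminf V_T^A/T$.*

### 4.3 Sources of the Loss

Under the first two notions, the principal loses a fixed fraction of the known surplus however long the horizon. This loss requires that discoveries respond to the agent's conduct and that nature know the contract.

**Proposition 2.**

1. *If nature must choose a deterministic sequence of technologies in advance, a credit-line contract guarantees $TS-O(\sqrt{T\log T})$.*
2. *If the principal may draw a contract at random, with the draw shown to the agent but not to nature, she can guarantee $TS-O(T^{2/3})$ over all environments.*

## 5 Conclusion

With a long-lived agent and a long horizon, a linear contract is not robustly optimal under any of the three notions. The permanence of discoveries has a value proportional to the horizon, even to a principal who never observes one. She collects it by lowering the wage over time and letting the agent decide when to stop.

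Our solution under advancing technology is asymptotic. It is exact when a most efficient known action also has the lowest unit cost. For other known sets, Theorem 1 separates the three notions but in general leaves the value between two bounds. Closing that gap, and finding optimal contracts at a fixed horizon, remain open.

## Appendix A: Proofs of Results in the Main Text

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** Fix an advancing environment and an optimal strategy. We have $0\le B_k\le\phi_1\le\bar y$, so $0\le W\le2\bar yT$.

Call a block *typical* if its average output is within $\varepsilon/2$ of the average expected output of the actions taken in it. The differences $y_t-x(a_t)$ are martingale differences with variance at most $\bar y^2/4$. By Chebyshev's inequality, under any strategy and after any past, a block is atypical with probability at most $\eta\equiv\bar y^2/(\varepsilon^2\ell)$. Put $\delta=2N\eta\bar y$. Both $\eta$ and $\delta$ vanish as $\ell\to\infty$.

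Let $L$ be the final grade, with $L=m+1$ denoting dismissal. For $k\le L$, let $C_k$ be the total cost incurred from entry into grade $k$ onward.

*Participation.* On entering grade $k\le m$, the agent can take $a_k$ until he may retire, retire at that point, and use the null action after any failure. He fails with probability at most $N\eta$. His continuation payoff is $TB_k$ if he does not fail, and at least $-\bar yT$ if he does. Optimality therefore gives
$$\mathbb E\left[\mathbf 1\{L\ge k\}(W-C_k-TB_k)\right]\ge-\delta T.\tag{A.1}$$

*Retirement.* Consider a path of positive probability on which every block is typical and $L\le m$. Suppose that the agent enters grade $L$ with $n$ blocks remaining and passes $i$ of them. Write $x,c,\rho$ for $x_L,c_L,\rho_L$, and set $\pi_{n+1}=x$. Let $\bar c_j$ be his average cost in the $j$th of these blocks. We claim that
$$\bar c_j\ge x-\pi_{i+1}-\delta\qquad\text{for all }j\le i.\tag{A.2}$$

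If $i=n$, this holds because costs are nonnegative. Otherwise he retires at the start of block $i+1$ of this grade. Block $j$ was passed and typical, and its quota was at least $\varepsilon$ above the current one. The average expected output of its actions thus exceeds the current quota by at least $\varepsilon/2$.

These actions are available in the current state and in every later state. Instead of retiring, he could replay them and then retire, or reach the horizon. He would pass with probability at least $1-\eta$, and so gain at least
$$\ell(x-\pi_{i+1}-\bar c_j)-2\bar yT\eta=\ell(x-\pi_{i+1}-\bar c_j-\delta).$$
This gain cannot be positive, which proves (A.2).

*The wage schedule.* Let $\pi(t)=\max\{x-c,\,xt^{1/\rho}\}$ and $t_0=(1-c/x)^\rho$, so that $\phi_L=(x-c)t_0$. For $t\in[t_0,1]$,
$$(1+\rho)\int_0^t\pi(s)\,ds=\phi_L+\rho t\pi(t),$$
since the two sides agree at $t_0$ and have the same derivative. As $\pi$ is nondecreasing, $\sum_{j\le r}\pi_j\ge n\int_0^{r/n}\pi$. Use $r=i+1$ if $i<n$, in which case the option to retire implies $r/n>t_0$. Use $r=n$ if $i=n$. In both cases,
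$$(1+\rho)\sum_{j\le i}\pi_j-\rho i\pi_{i+1}\ge n\phi_L-\bar y.\tag{A.3}$$
The inequality is trivial if $n=0$.

Let $w=\ell\sum_{j\le i}(x-\pi_j)$ be the final credited wages. Before grade $L$, the agent passed $N-n-(L-1)$ blocks. Each had average output at least $\phi_L-1/N$, because $x_k\ge\phi_k\ge\phi_L$ for $k\le L$. Each block passed in grade $L$ had average output at least $x-1/N$. Combining these facts with (A.2), (A.3), and $\rho\le m$ gives
$$\begin{aligned}\sum_ty_t-(1+\rho)w+\rho C_L&\ge\ell\Big[(N-n-L+1)\phi_L+(1+\rho)\sum_{j\le i}\pi_j-\rho i\pi_{i+1}\Big]-\frac TN-m\delta T\\&\ge T\Big[\phi_L-\frac{m\bar y+1}N-m\delta\Big].\end{aligned}\tag{A.4}$$

*The principal's payoff.* Let $\lambda_k=1/q_k-1/q_{k-1}>0$, so that $\sum_{j\le k}\lambda_j=\rho_k$. Define
$$\Xi=\sum_ty_t-W-\sum_{k\le\min\{L,m\}}\lambda_k(W-C_k-TB_k).$$
By (A.1), the principal's expected payoff is at least $\mathbb E[\Xi]-m\delta T$. For $L\le m$, summation by parts gives
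$$\sum_{k\le L}\lambda_kB_k-\frac{B_L}{q_L}=-B_1+\sum_{k<L}\frac{B_k-B_{k+1}}{q_k}=\phi_1-B_1-\phi_L .$$
In this case $W=TB_L+w$ and $C_k\ge C_L$. If all blocks are typical, (A.4) therefore yields
$$\frac\Xi T\ge\phi_1-B_1-\frac{m\bar y+1}N-m\delta.\tag{A.5}$$

If $L=m+1$, then $W=0$ and $\sum_{k\le m}\lambda_kB_k=\phi_1-B_1$, so (A.5) holds again. The remaining paths have probability at most $N\eta$, and $\Xi\ge-2(m+1)\bar yT$ on them. Finally,
$$\phi_1-B_1=\sum_{k=1}^m(q_{k-1}-q_k)\phi_k\ge\int_0^1\underline\phi(q)\,dq-\frac{\bar y}{m+1},$$
because $\underline\phi$ is nondecreasing with values in $[0,\bar y]$. None of the error terms depends on the environment or the strategy, so letting $\ell\to\infty$ proves the lemma. ∎

**Proof of Lemma 2.** For $\theta\ge1$, add to $A_0$ a copy of each known action $a$, with the same distribution and with cost reduced by
$$\int_0^{x(a)}\big[\min\{1,\theta g(z)\}-g(z)\big]\,dz .$$
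The integrand lies between $0$ and $\kappa(z)$. By (1), the copy has nonnegative cost, and its surplus is at most $\int_0^{x(a)}\min\{1,\theta g\}$.

Let $u(\theta)$ be the agent's value at $h$ when this technology is available permanently, so that $u(1)=U(h)$. He can restrict attention to the finitely many pure strategies that use only the copies. The payoff of each is continuous, piecewise linear, and eventually constant in $\theta$. Hence so is $u$, and we can select an optimal strategy that changes with $\theta$ only finitely often. We take the selection at $\theta=1$ to be the one used just above $1$.

Let $\nu_\theta(z)\in[0,n]$ be the expected number of remaining periods in which the selected action has expected output above $z$. Outside a finite set of values of $\theta$,
$$u'(\theta)=\int\nu_\theta(z)g(z)\mathbf 1\{\theta g(z)<1\}\,dz .$$
This also holds for the right derivative at $\theta=1$. At these points, the surplus $\gamma(\theta)$ of the selected strategy satisfies
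$$\gamma(\theta)\le\int\nu_\theta(z)\min\{1,\theta g(z)\}\,dz\le\theta u'(\theta)+n\int\mathbf 1\{\theta g(z)\ge1\}\,dz.\tag{A.6}$$

Let $\theta=\xi^{-p}$, with $\xi$ uniform on $(0,1)$, and define $D_h(p)=\mathbb E[\theta u'(\theta)]$ using right derivatives. The integrand is nonnegative, bounded, and piecewise continuous, and it is right continuous at $1$. Thus $D_h$ is continuous on $[0,1]$.

For $p>0$, we have $\Pr(\theta\ge t)=t^{-1/p}$ for $t\ge1$, so
$$\mathbb E[u(\theta)]-U(h)=\int_1^\infty u'(t)\,t^{-1/p}\,dt=pD_h(p).$$
Moreover, $\Pr(\theta g(z)\ge1)=g(z)^{1/p}$, so (A.6) gives $\mathbb E[\gamma(\theta)]\le D_h(p)+n\overline\phi(p)$. At $p=0$ we have $\theta=1$. Both conclusions hold there as well, since $\overline\phi(0)=\int\mathbf 1\{g=1\}$.

By Carathéodory's theorem, some finitely supported distribution of $\theta$ gives the same expectation of $(u(\theta),\gamma(\theta))$. Drawing the technology from it gives the required continuation. ∎

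**Proof of Lemma 3.** We use induction on $n$. If $n=0$, then $\Gamma=0$ and $U(h)\ge0$, so (2) holds.

Let $n\ge1$, and let $(\mu,a)$ be an optimal message and action at $h$ when only known actions are available. Put $h'=(h,\mu,0)$ and $d=U(h)-U(h')$. Since the agent could send $\mu$ and take the null action, $d\ge0$. Let
$$D(p)=\sum_yF_a(y)D_{(h,\mu,y)}(p).$$
Suppose that he plays $(\mu,a)$ and then receives the continuation of Lemma 2 with parameter $p$. His value is $U(h)+pD(p)$, and the surplus $\Gamma^+(p)$ satisfies
$$\Gamma^+(p)\le S+D(p)+n\overline\phi(p).\tag{A.7}$$

Choose $p\in[0,q]$ such that
$$(q-p)D(p)\le d,\qquad\text{with equality if }p>0.\tag{A.8}$$
If $qD(0)\le d$, take $p=0$. Otherwise the intermediate value theorem gives a solution in $(0,q]$.

Let $r=1-p/q$. The current technology consists of $A_0$ and an *experiment* with distribution $rF_a+(1-r)\delta_0$ and cost $rc(a)$, where $\delta_0$ is the point mass at zero. If the agent sends $\mu$ and takes the experiment, there are two outcomes.

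- With probability $r$, output is drawn from $F_a$, and the continuation of Lemma 2 with parameter $p$ follows.
- With probability $1-r$, output is zero, and the continuation given by the induction hypothesis for $(h',p)$ follows. This branch is absent if $p=0$.

After any other pair of message and action, the technology never changes.

We keep the experiment in the technology of every later state. There, its joint law of output and next state is the mixture, with weights $r$ and $1-r$, of the laws for $a$ and for the null action. Its cost is the same mixture. Adding it therefore changes no continuation value and leaves the given strategies optimal. The resulting environment is finite and advancing.

By (A.8), sending $\mu$ and experimenting gives the agent
$$r\big[U(h)+pD(p)\big]+(1-r)\big[U(h)-d\big]=U(h)+\frac pq\big[(q-p)D(p)-d\big]=U(h).$$
Any other choice leaves him with mixtures of known actions forever, and gives at most $U(h)$. Experimenting is thus optimal.

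Let $\Gamma'$ be the surplus after failure, taken to be zero if $p=0$. By (A.7), (A.8), and the induction hypothesis,
$$\begin{aligned}q\Gamma&=(q-p)\Gamma^+(p)+p\Gamma'\\&\le d+(q-p)\big[S+n\overline\phi(p)\big]+U(h')+n\int_0^p\overline\phi+pS .\end{aligned}$$
Since $d+U(h')=U(h)$ and $\overline\phi$ is nondecreasing, this implies (2). ∎

**Proof of Theorem 1.** The upper bound is Lemma 3 at the initial history with $q=1$. For the lower bound, apply Lemma 1 to the first $N\lfloor T/N\rfloor$ periods and make the payment independent of the rest. Let $T\to\infty$, then $N\to\infty$, and then $m\to\infty$.

Under the final hypothesis, the least cost of producing $z\le x$ is $zc/x$. Beyond $x$, marginal cost is at least one, since the action maximizes surplus. Hence $g=1-c/x$ on $[0,x)$ and $g=0$ beyond it. This gives $\overline\phi(q)=x(1-c/x)^{1/q}\le\underline\phi(q)$, so the two bounds meet. ∎

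**Proof of Proposition 1.** For the lower bound, modify the retirement contract as follows. Let $\phi_k=\psi(q_k)$, let $a_k$ attain it, credit the wage $c_k$ in every block of grade $k$, and disallow retirement. Inequality (A.1) holds in every environment. In a final grade $L\le m$, the agent passes all $n$ blocks, and $x_L-(1+\rho_L)c_L=\phi_L$. The last bound in (A.4) therefore follows from $C_L\ge0$ alone. The rest of the proof of Lemma 1 is unchanged.

For the upper bound, we replace the continuation in Lemma 2. Fix a pure strategy that is optimal at every public history when only known actions are available. Let $X_h$ and $K_h$ be its expected future output and cost from $h$. Nature supplies a free copy of the prescribed action for as long as the agent has sent the prescribed messages and used these copies. After a deviation, only $A_0$ is available.

Compliance from $h$ is worth $U(h)+K_h$. A deviation is worth at most $U(h)$ plus the current cost saving, so compliance is optimal. Its surplus is $X_h\le K_h/p+n\psi(p)$ for every $p\in(0,1]$.

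Now repeat the proof of Lemma 3 with $\psi$ in place of $\overline\phi$ and with $D(p)=K/p$, where $K=\sum_yF_a(y)K_{(h,\mu,y)}$. If $K>0$, then $p=qK/(K+d)>0$ satisfies (A.8). If $K=0$, take $p=0$ and $D(0)=0$. We obtain $V_T^I\le T\int_0^1\psi+S$. ∎

### A.2 Proofs for Section 4

In this subsection, $a_0$ is a known action with surplus $S$, expected output $x_0$, and cost $c_0>0$.

**Proof of Theorem 2.** Under the technology $A_0$, total surplus is at most $TS$ and the agent's value is nonnegative. Hence $V_T^C\le TS$.

*The credit line.* Let
$$d=\max\{c_0,(\bar y^2/c_0)\log T\},\qquad k=\lceil2(d+S)/c_0\rceil,\qquad b=kS .$$
Assume that $k<T$. The finitely many other horizons are covered by the zero contract and a larger $C$.

Let $\tau$ be the default date and $E$ the event of default. On $E$ we have $-S\le Z_\tau<0$. The principal receives $TS-b-2S$ outside $E$, and at least $\tau S-b-S$ on $E$. Her expected payoff is therefore at least
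$$TS-b-2S-SR,\qquad R\equiv\mathbb E[(T-\tau)\mathbf 1_E].\tag{A.9}$$

Fix a constant technology. States then serve only as a private randomization device. Let $a^*$ maximize surplus in the technology, and write its surplus as $S+e$, with $e\ge0$. Let $\Delta(a)=S+e-x(a)+c(a)\ge0$. By optional stopping, a strategy that incurs no cost after default gives the agent $b+2S+eT-\Lambda$, where
$$\Lambda=\mathbb E\Big[\sum_{t\le\tau\wedge T}\Delta(a_t)+\big(e(T-\tau)+2S+Z_\tau\big)\mathbf 1_E\Big].\tag{A.10}$$

Take an optimal strategy, which incurs no cost after default. Let $Q$ be the expectation of its sum in (A.10), so that $\Lambda\ge Q+eR+S\Pr(E)$. Compare it with the following deviation.

1. Take $a_0$ for $k$ periods.
2. Run the optimal strategy from its beginning, with a fictitious balance that starts at $b$.
3. If the fictitious balance defaults, alternate $a^*$ and $a_0$, beginning with $a^*$.

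After an actual default, the deviation uses the null action.

Default is impossible in the first stage, since $b=kS$. By Hoeffding's inequality, that stage raises the balance by at least $kc_0/2\ge d+S$, except with probability at most $\exp(-kc_0^2/(2\bar y^2))\le1/T$. Outside this event, there is no actual default in the second stage, and the third begins with a balance of at least $d$.

The first $j$ increments of the third stage have total mean at least $c_0(j-1)/2$. Since $d\ge c_0$, we have $(d+c_0(j-1)/2)^2\ge dc_0j$. Their sum is thus below $-d$ with probability at most $\exp(-2dc_0/\bar y^2)\le T^{-2}$. By a union bound, the deviation defaults with probability at most $2/T$.

Since $\Delta(a_0)=e$ and $\Delta(a^*)=0$, the three stages contribute at most $ek$, $Q$, and $eR/2$ to the expected sum in (A.10). Optimality gives
$$Q+eR+S\Pr(E)\le ek+Q+\frac{eR}2+\frac2T(eT+2S).$$
Using $\Pr(E)\ge R/T$, we obtain
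$$R\left(\frac e2+\frac ST\right)\le e(k+2)+\frac{4S}T,$$
so $R\le2k+4$. By (A.9), the loss is $O(\log T)$, uniformly over technologies.

*Tightness.* Suppose that $A_0$ consists of the null action and $a_0$, with $f\equiv F_{a_0}(0)>0$. Nature adds a free action with distribution $\alpha F_{a_0}+(1-\alpha)\delta_0$, where $\alpha=S/(2x_0)$. Its surplus is $S/2$.

Fix a contract and a pure optimal strategy, and let $U_t\ge0$ be the agent's continuation value at the start of period $t$. Suppose that he takes $a_0$ in period $t$, and let $U^0$ be his continuation value after zero output. He could send the same message and take the new action, so
$$U_t\ge\alpha(U_t+c_0)+(1-\alpha)U^0 .$$
Hence $U^0\le U_t-\alpha c_0$.

Choose $\lambda>0$ with $f\exp(\lambda\alpha c_0)=2$, and let $G_t=\exp(-\lambda U_t)\in(0,1]$. When he takes $a_0$, we have $\mathbb E_t[G_{t+1}]\ge2G_t$. When he takes a free action, $\mathbb E_t[U_{t+1}]=U_t$, and Jensen's inequality gives $\mathbb E_t[G_{t+1}]\ge G_t$. Let $I$ be the expected number of periods in which he does not take $a_0$. Then
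$$1\ge\sum_t\mathbb E\big[G_t\mathbf 1\{a_t=a_0\}\big]\ge T\exp(-\lambda U_1)-I .$$
Thus either $U_1\ge(\log T)/(2\lambda)$ or $I\ge\sqrt T-1$. The principal's payoff is at most $TS-IS/2-U_1$, which proves the claim. ∎

**Proof of Corollary 1.** The standing assumption gives $\psi(q)<S=\psi(1)$ for $q<1$. Since $\psi$ is continuous, nonnegative, and nondecreasing, $\max_{q\in[0,1]}(1-q)\psi(q)<\int_0^1\psi$.

Bernoulli's inequality gives $x(1-c/x)^{1/q}\ge x-c/q$, strictly if $0<c<x$ and $q<1$. Hence $\underline\phi\ge\psi$. The inequality is strict for $q$ just below one, where $\psi$ is attained by an action with surplus $S$.

If $g$ took only the values $0$ and $1$, a free known action would have surplus $S$. So $g\in(0,1)$ on an interval, and $\overline\phi(q)<S$ for $q<1$. With Proposition 1 and Theorems 1 and 2, these observations prove the displayed ranking.

It remains to compare $v_R$ with $\int_0^1\underline\phi$. Take a known action whose supremum over $s$ equals $v_R$. If it is free, then $v_R$ is its expected output. In that case $\underline\phi\ge v_R$ everywhere, strictly near $q=1$.

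Otherwise, normalize its expected output to one, and let $r\in(0,1)$ be its surplus. The first-order condition in $s$ shows that $v_R=v(r)$, where $v(r)\in(0,1)$ solves $v(1-\log v)=r$. It suffices to prove that
$$H(r)\equiv\int_0^1r^{1/q}\,dq>v(r).$$

Write $\zeta=-\log v(r)$. Then $v'(r)=1/\zeta$, $r=v(r)(1+\zeta)$, and $\log(1/r)=\zeta-\log(1+\zeta)$. Integrating the derivative of $qr^{1/q}$ over $q\in(0,1)$ gives $r=H(r)+r\log(1/r)H'(r)$. At any point where $H\le v$, it follows that
$$H'(r)\ge\frac{\zeta}{(1+\zeta)(\zeta-\log(1+\zeta))}>\frac1\zeta=v'(r),$$
because $(1+\zeta)\log(1+\zeta)>\zeta$. If $H-v$ were nonpositive at some $r_1$, it would therefore be negative and increasing on $(0,r_1)$. This is impossible, since it tends to zero as $r\downarrow0$. ∎

**Proof of Proposition 2.** *Part 1.* Use the credit line with $b=\bar y\sqrt{T\log T}$. Let $S+e_t$ be the largest surplus available in period $t$. Equation (A.10) holds with $\Delta$ defined period by period and with $\sum_{t>\tau}e_t$ in place of $e(T-\tau)$.

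If the agent maximizes surplus in each period until default, the balance has nonnegative drift. By the maximal form of Hoeffding's inequality, he defaults with probability at most $\exp(-2b^2/(T\bar y^2))=T^{-2}$. An optimal strategy therefore satisfies
$$S\Pr(E)\le\Lambda\le T^{-2}(T\bar y+2S).$$
Hence $R=O(1)$, and (A.9) gives the result.

*Part 2.* Let $Z_t=\sum_{s\le t}(y_s-S)$. Under repeated use of $a_0$, this random walk has positive drift $c_0$. Choose a constant $d$ such that it ever falls below $-d$ with probability at most $1/4$. Let $J=\lceil T^{2/3}\rceil$ and $B=J(d+S)$.

For $j=1,\dots,J$, contract $j$ uses no messages and declares default when $Z_t<-j(d+S)$. It pays $Z_T+2B$ if there is no default, and zero otherwise. Fix an environment. Let $u_j\in[0,T\bar y+2B]$ be the agent's value under contract $j$, and let $p_j$ be the default probability under any optimal strategy.

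Under contract $j+1$, he can copy his strategy for contract $j$ until the date $\tau$ at which that contract would default. The balance is then at least $d$ above the new limit, and $Z_\tau\ge-B$. He can then take $a_0$ until the horizon or default. The drift of the balance reimburses his costs, and default forfeits at most $2B$. This continuation is worth at least $Z_\tau+2B-2B/4\ge B/2$. Hence
$$u_{j+1}-u_j\ge p_jB/2 .$$

Draw $j$ uniformly from $\{1,\dots,J-1\}$. Summing the last inequality bounds the probability of default by
$$\frac{2(T\bar y+2B)}{B(J-1)}=O(T^{-1/3}).$$
The principal receives $TS-2B$ without default and a nonnegative amount with it. Her expected payoff is thus at least $TS-O(T^{2/3})$. ∎
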